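\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\Res}{\mathcal R}
\newcommand{\Lik}{\mathcal L}
\newcommand{\Ep}{\mathcal E_{\mathrm{post}}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\uh}{\hat u}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Secant Error Correction: Optimal Posterior Accuracy from One Linear Solve in Semilinear Bayesian Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the posterior of an inverse problem governed by a nonlinear partial differential equation (PDE) can be recovered from a likelihood that costs one linear solve. A surrogate of fixed accuracy followed by any fixed number of Newton corrections can fail to do so as the number $N$ of observations grows. For semilinear elliptic equations on a square, observed throughout the domain, we give a correction that succeeds and needs no training. It replaces the nonlinearity by a debiased secant through two smoothings of the observed data. If the states are bounded in $H^s$, $s\ge1$, the expected total variation distance to the exact posterior is at most $N^{-s/(2s+2)+o(1)}$, uniformly over priors and without any identifiability assumption. This exponent is optimal among all linear PDEs with data-dependent coefficients. A Newton correction from an estimate of the state is polynomially worse, and for $s=1$ its worst-case error does not tend to zero. For coefficient inversion in a reaction--diffusion equation with a cubic reaction term, the secant correction is asymptotically exact for every prior on bounded log-coefficients.
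\end{abstract}

\tableofcontents

\section{Introduction}

Coefficient fields of partial differential equations (PDEs) are often inferred from noisy measurements of the solution, or \emph{state}. In a \emph{Bayesian inverse problem} the answer is a posterior distribution, and exploring it requires many evaluations of the likelihood. When the PDE is nonlinear, each evaluation is itself a sequence of linear solves. Neural operators avoid this cost, but in practice their accuracy stops improving at some level.

Cao, O'Leary-Roseberry, Jha, Oden and Ghattas \cite{Cao} proposed to correct each neural operator prediction by one linear solve based on the PDE residual. The correction is a Newton step, and it squares a uniformly small error. They also bounded the posterior error by the operator error, with a constant that deteriorates as the data become more numerous or less noisy. This leaves open whether one linear solve is enough for informative data. The difficulty is that $N$ observations determine smooth features of the state to accuracy $N^{-1/2}$. A fixed error, squared or not, eventually becomes visible.

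In this work we answer the question for the class of semilinear equations containing the first example of \cite{Cao}. The data supply two approximations of the state $u$. A smoothed version $\uh$ is close to $u$ in $L^2$. A lightly averaged version $z$ is very noisy, but is within about $N^{-1/2}$ of $u$ in a weak norm. The tangent to the nonlinearity at $\uh$ has an error proportional to $(u-\uh)^2$. The secant through $\uh$ and $z$ has an error proportional to $(u-\uh)(u-z)$. After an explicit bias is removed, the elliptic solve averages this product to a size below $N^{-1/2}$.

The table summarizes our results for the cubic reaction term. The error is the total variation distance to the exact posterior, averaged over the data and maximized over priors on coefficients and sources whose states are bounded in $H^s$.

\begin{center}
\begin{tabular}{lll}
\hline
Likelihood & Worst-case posterior error & Result\\
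\hline
Fixed surrogate and $k$ Newton corrections & need not tend to $0$ & Theorem \ref{thm:lower}(iii)\\
One Newton correction from a state estimate & $\ge cN^{-(s-1)/(2s+2)}$ & Theorem \ref{thm:lower}(ii)\\
Any linear PDE built from the data & $\ge cN^{-s/(2s+2)}$ & Theorem \ref{thm:lower}(i)\\
Secant correction & $\le N^{-s/(2s+2)+o(1)}$ & Theorem \ref{thm:main}\\
\hline
\end{tabular}
\end{center}

Every state belongs to $H^1$, so the result requires no smoothness of the coefficient. The same data enter the linear PDE and the misfit. Theorem \ref{thm:prop} controls this double use without splitting the sample. It also gives a result for general residuals, under stronger smoothness assumptions (Theorem \ref{thm:general}).

\subsection{Related works}

Newton corrections of neural operators are studied further in \cite{Jha,Oh,Singh}, with guarantees on the error in the state. Existing posterior guarantees for approximate forward maps require the approximation to improve as $N$ grows. This is the case for the data-averaged bounds of Cui and Zahm \cite{CuiZahm} and for the contraction theory of Seizilles and Siebel \cite{SS}. The approximation error approach \cite{Arridge,SH} instead changes the mean and covariance of the noise model.

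The closest precedent for our approach is in econometrics. Aguirregabiria and Mira \cite{AM} and Dearing and Blevins \cite{DB} replace an equilibrium constraint by one Newton-type step from a state estimated from the data, and obtain efficient point estimators. Their states and parameters are finite-dimensional, and their initial estimates converge faster than $N^{-1/4}$. Here both are functions, the parameter need not be identifiable, and the target is the whole posterior. Estimated states are also used for point estimation in \cite{Wang} and for debiased inference at the parametric rate in \cite{Atchade}. Koers, Szab\'o and van der Vaart \cite{Koers} obtain a linear inverse problem by placing the prior on a differential operator applied to the state and then using an inversion formula.

Several ingredients are classical. The Gaussian change of variables in Theorem \ref{thm:prop} is the finite-dimensional one underlying Ramer's theorem \cite{Ramer}. Unbiased estimation of a function of a normal mean is treated in \cite{Stefanski}. Updating a model prediction by the smoothed data misfit, as in Section \ref{ss:general}, is standard in data assimilation; see, e.g., \cite{Maday}. To our knowledge, the secant correction and the matching bounds for it are new.

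\subsection{Layout of the paper}

Section 2 specifies the model and the posterior error. Section 3 treats surrogates that depend on the data. Section 4 defines the secant correction and states the upper and lower bounds. Section 5 applies them to the reaction--diffusion example of \cite{Cao}, and Section 6 concludes. The appendices contain the full proofs of the two main theorems.

\section{Preliminaries}

\subsection{Models governed by semilinear elliptic equations}

Let $\Omega=(0,1)^2$. We write $\norm\cdot$ and $\ip\cdot\cdot$ for the norm and inner product of $L^2(\Omega)$. Let $\mathcal U_0$ consist of the functions in $H^1(\Omega)$ that vanish at $x_2=0$ and $x_2=1$, and let $\mathcal V_u=x_2+\mathcal U_0$. The parameter is $m=(\kappa,g)$, where $\log\kappa\in L^\infty(\Omega)$ and $g\in\mathcal U_0^*$. Either component may be known. The state $u=\F(m)\in\mathcal V_u$ solves
\begin{equation}\label{eq:pde}
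\Res(u,m):=A_\kappa u+f(u)-g=0\quad\text{in }\mathcal U_0^*,\qquad
\ip{A_\kappa u}{\omega}=\int_\Omega\kappa\nabla u\cdot\nabla\omega .
\end{equation}
The reaction term $f$ is smooth and nondecreasing. We assume that \eqref{eq:pde} is uniquely solvable for the parameters considered, and that all maps of $m$ below are measurable. For $s\ge1$ and $\Lambda\ge1$, put
\[
\Theta_s(\Lambda)=\{m:\ \kappa\ge1/\Lambda,\quad 0\le\F(m)\le1,\quad \norm{\F(m)}_{H^s}\le\Lambda\}.
\]
Any fixed bounded interval could replace $[0,1]$ in the upper bounds.

\subsection{Bayesian inverse problems and the posterior error}

Divide $\Omega$ into $N$ equal square pixels, where $N$ is a power of $4$. Each pixel contains a sensor that averages the state over at least a fixed fraction $\vartheta>0$ of the pixel. The readings have independent $\mathcal N(0,\sigma^2)$ errors, with $\sigma>0$ fixed.

We identify a data vector with an element of $V_N\subset L^2(\Omega)$, the space of functions that are constant on pixels. Let $P$ be the orthogonal projection onto $V_N$ and $\B:L^2(\Omega)\to V_N$ the observation operator. Thus $\B=P$ when $\vartheta=1$. The data model is
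\begin{equation}\label{eq:data}
Y=\B\F(M)+\eps\xi,\qquad \eps=\sigma N^{-1/2},
\end{equation}
where $M$ has the prior distribution $\nu$ and $\xi$ is an independent standard Gaussian vector in $V_N$. We write $\Prob_m$ for probability given $M=m$, and $\pi_\eps$ for the density of $\eps\xi$.

The likelihood is $\Lik(m;y)=\pi_\eps(y-\B\F(m))$, and the posterior is $\nu^y\propto\Lik(\cdot\,;y)\,\nu$. A bounded function $\widetilde\Lik\ge0$ defines $\tilde\nu^y\propto\widetilde\Lik(\cdot\,;y)\,\nu$ in the same way. Its \emph{posterior error} is
\[
\Ep(\widetilde\Lik)=\E\,d_{\mathrm{TV}}(\nu^Y,\tilde\nu^Y),
\]
with $Y$ as in \eqref{eq:data}. We set the distance to $1$ if the normalizing constant of $\tilde\nu^Y$ vanishes.

\section{Data-dependent surrogates and approximation errors}

This section does not use the form of \eqref{eq:pde} or of $\B$. The data space may be any Euclidean space.

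\subsection{Propagation of the errors to the posterior}

If a prediction $G(y)$ depends on the data, then $\pi_\eps(y-G(y))$ need not be a probability density in $y$. The next result controls the defect by the trace norm $\norm{DG}_{\mathrm{tr}}$ of the Jacobian, that is, the sum of its singular values.

\begin{theorem}[Posterior errors of data-dependent surrogates]\label{thm:prop}
\textup{(a)} For every measurable set $\mathcal Y$ of data,
\[
\Ep(\widetilde\Lik)\le\Prob(Y\notin\mathcal Y)+\int\!\!\int_{\mathcal Y}|\widetilde\Lik(m;y)-\Lik(m;y)|\dd y\,\nu(\mathrm dm).
\]
\textup{(b)} Fix $m$ and $0<\eta\le1/4$. Let $G$ be continuously differentiable near a measurable set $E$ of data. Suppose that on $E$ it is $\eta$-Lipschitz and satisfies $\norm{DG}_{\mathrm{tr}}\le\eta$. Then
\[
\int\big|1_E(y)\,\pi_\eps(y-G(y))-\Lik(m;y)\big|\dd y
\le10\eta+2\,\Prob_m\big(Y\notin E\ \text{ or }\ \norm{G(Y)-\B\F(m)}>\eps\eta\big).
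\]
\end{theorem}

\begin{proof}
(a) Let $Z(y)=\int\Lik(m;y)\,\nu(\mathrm dm)$, which is the density of $Y$. The triangle inequality gives $Z(y)\,d_{\mathrm{TV}}(\nu^y,\tilde\nu^y)\le\int|\widetilde\Lik-\Lik|\dd\nu$. Integrate this over $\mathcal Y$, and bound the distance by $1$ elsewhere.

(b) Substitute $y=\B\F(m)+\eps\xi$, regard $E$ as a set of values of $\xi$, and put $q(\xi)=(G(y)-\B\F(m))/\eps$. For $|\lambda|\le1/(2\eta)$, the map $\xi\mapsto\xi-\lambda q(\xi)$ is injective on $E$. The moduli of the eigenvalues of $Dq=DG$ sum to at most $\eta$, so $|\det(I-\lambda Dq)|\ge1-|\lambda|\eta$. A change of variables gives
\begin{equation}\label{eq:cov}
\E\big[1_E\,e^{\lambda\ip\xi q-\lambda^2\norm q^2/2}\big]=\int_E\pi_1(\xi-\lambda q(\xi))\dd\xi\le\frac1{1-|\lambda|\eta}.
\end{equation}
Let $E'=E\cap\{\norm q\le\eta\}$. Taking $\lambda=\pm1/(2\eta)$ gives $\E[1_{E'}e^{|\ip\xi q|/(2\eta)}]\le4e^{1/8}$. Since $x\le e^{x-1}$, it follows that $\E[1_{E'}|\ip\xi q|]\le\frac72\eta$.

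Write $\tilde\pi(\xi)=1_E(\xi)\pi_1(\xi-q(\xi))$. From $(1-e^{x})_+\le|x|$ we obtain $\int(\pi_1-\tilde\pi)_+\le\Prob(\xi\notin E')+4\eta$. Taking $\lambda=1$ in \eqref{eq:cov} gives $\int(\tilde\pi-\pi_1)\le2\eta$. The claim follows from $|\tilde\pi-\pi_1|=(\tilde\pi-\pi_1)+2(\pi_1-\tilde\pi)_+$.
\end{proof}

\subsection{Newton correction from a data-informed prediction}\label{ss:general}

Let $\Res(\cdot,m)$ be any twice continuously differentiable map between Banach spaces with a unique zero $\F(m)$, and suppose $\norm\B\le1$. In this subsection, states are measured in the norm of the domain of $\Res(\cdot,m)$, and we suppress $m$ in $\Res$.

Let $\widetilde\F$ be a surrogate, such as a neural operator, with error $\mathcal E=\F-\widetilde\F$. Let $K$ be a linear map of rank $d\ge1$ from data to states. Define
\[
\uh=\widetilde\F(m)+K\big(y-\B\widetilde\F(m)\big),\qquad u_C=\uh-\Res'(\uh)^{-1}\Res(\uh).
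\]
The method of \cite{Cao} corresponds to omitting the term with $K$.

Fix $L,r>0$ with $Lr\le1/4$. Call $\uh$ \emph{regular} if $\Res'(\uh)$ is invertible and $\norm{\Res'(\uh)^{-1}\Res''(w)}\le L$ whenever $\norm{w-\uh}\le4r$. Accept the correction if $\uh$ is regular and $\norm{u_C-\uh}\le r$. Put $\widetilde\Lik(m;y)=\pi_\eps(y-\B u_C)$ if it is accepted, and $\widetilde\Lik(m;y)=0$ otherwise.

\begin{theorem}[One correction for a general residual]\label{thm:general}
For every prior,
\[
\Ep(\widetilde\Lik)\le10Lr\Big(\frac{2r}\eps+5d\norm K\Big)
+2\,\Prob\Big(\uh\text{ is not regular, or }\norm{(I-K\B)\mathcal E(M)-\eps K\xi}>\frac r2\Big).
\]
\end{theorem}

\begin{proof}
Fix $m$, and let $E$ be the set of accepted data. For $y\in E$, the map $w\mapsto w-\Res'(\uh)^{-1}\Res(w)$ is a contraction of the closed ball of radius $2r$ about $\uh$. Hence $\norm{\F(m)-\uh}\le2r$, and Taylor's formula gives
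\[
\norm{u_C-\F(m)}\le\tfrac L2\norm{\uh-\F(m)}^2\le2Lr^2 .
\]
The same formula shows that $y\in E$ if $\uh$ is regular and $\norm{\uh-\F(m)}\le r/2$.

Let $y,y'\in E$, so that $\norm{\uh-\uh'}\le4r$. The function $w\mapsto\Res(w)+\Res'(w)(u_C'-w)$ vanishes at $\uh'$ and equals $\Res'(\uh)(u_C'-u_C)$ at $\uh$. Its derivative is $\Res''(w)(\cdot\,,u_C'-w)$. Integrating along the segment gives $\norm{u_C-u_C'}\le5Lr\norm K\norm{y-y'}$. The derivative of $u_C$ in $y$ is $-\Res'(\uh)^{-1}\Res''(\uh)(K\,\cdot\,,u_C-\uh)$. It has rank at most $d$ and norm at most $Lr\norm K$.

Now apply Theorem \ref{thm:prop} with $G=\B u_C$, with $\mathcal Y$ the whole data space, and with $\eta=Lr(2r/\eps+5d\norm K)$. Note that $\F(M)-\uh=(I-K\B)\mathcal E(M)-\eps K\xi$. If $\eta>1/4$, the claim is trivial.
\end{proof}

For example, suppose that all points within a fixed distance of $\F(m)$ are regular, with a fixed $L$. Suppose also that $\norm K\lesssim d^{\,a}$ and $\norm{(I-K\B)\mathcal E(m)}\lesssim d^{-b}$ uniformly in $m$, where $b>a+1\ge1$. Choose $d\asymp\eps^{-1/(a+b+1/2)}$, and let $r$ be a large multiple of $d^{-b}$. Then $\Ep\lesssim d^{\,a+1-b}\to0$. The size of a smooth surrogate error thus affects only the constant. Rough states require a different correction.

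\section{Secant error correction}

We return to \eqref{eq:pde}. Multiplying $f'$ by a smooth nonnegative cutoff equal to $1$ on $[-1,2]$, and keeping $f(0)$, does not change the states of parameters in $\Theta_s(\Lambda)$. In Sections \ref{ss:def} and \ref{ss:upper} and in Appendix \ref{app:upper} we use this modified $f$. It is nondecreasing, and each of its derivatives is bounded.

\subsection{The secant error correction problem}\label{ss:def}

Fix $s\ge1$ and a small $\iota>0$. We use a coarse and a fine dyadic mesh, of widths $h$ and $h'$, and set
\begin{equation}\label{eq:scales}
\delta=N^{-\frac s{2s+2}},\qquad h\asymp N^{-\frac1{2s+2}},\qquad h'\asymp N^{-\frac12+\iota},\qquad\tau=\eps/h'\asymp N^{-\iota}.
\end{equation}
Then $h^s\asymp\eps/h\asymp\delta$ and $\delta^2\lesssim\eps$.

Let $Q$ average over fine cells. Let $W$ be the space of piecewise polynomials of degree less than $\lceil s\rceil$ on the coarse mesh. Let $K$ be the orthogonal projection onto $QW$, with integral kernel $K(x,x')$. For $s=1$, it averages over coarse cells. Define
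\[
\uh=Ky,\qquad z=Qy,\qquad v(x)=\eps^2K(x,x).
\]
Under $\Prob_m$, the variance of $z(x)$ is $\tau^2$. Since $KQ=K$, the variance of $\uh(x)$ and its covariance with $z(x)$ both equal $v(x)$.

Write $f[p,z]=\int_0^1f'(p+t(z-p))\dd t$ for the secant slope. We remove the bias caused by the noise in $z$ by setting
\[
\alpha(p,z)=\sum_{j=0}^{k-1}\frac{(-\tau^2/2)^j}{j!}\,\partial_z^{2j}f[p,z],\qquad k=\Big\lceil\frac1{2\iota}\Big\rceil,\qquad a=\alpha(\uh,z).
\]
The \emph{secant error correction problem} is the following linear variational problem:
\begin{equation}\label{eq:secant}
\text{Given $m$, find }u_C\in\mathcal V_u\text{ such that}\quad
A_\kappa u_C+f(\uh)+a\,(u_C-\uh)+\tfrac12vf''(\uh)=g .
\end{equation}
The corrected likelihood is $\Lik_C(m;y)=\pi_\eps(y-\B u_C)$. For the cubic reaction term, at points where $\uh,z\in[-1,2]$, the equation reads
\[
-\nabla\cdot\kappa\nabla u_C+\uh^3+(\uh^2+\uh z+z^2-\tau^2)(u_C-\uh)+3v\uh=g .
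\]

\subsection{Accuracy of the corrected posterior}\label{ss:upper}

\begin{theorem}[One linear solve reproduces the posterior]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $s\ge1$, and let $\iota>0$ be sufficiently small. There are $C$ and $N_0$, depending only on $f,s,\iota,\sigma,\vartheta$, such that for $N\ge N_0$ problem \eqref{eq:secant} is uniquely solvable for all $y$ and all $m\in\Theta_s(N^\iota)$. Moreover, there is a set $\mathcal Y\subset V_N$ with
\begin{equation}\label{eq:likbound}
\sup_{m\in\Theta_s(N^\iota)}\Big\{\Prob_m(Y\notin\mathcal Y)+\int_{\mathcal Y}|\Lik_C(m;y)-\Lik(m;y)|\dd y\Big\}\le CN^{-\frac s{2s+2}+C_0\iota}.
\end{equation}
Consequently, for every prior $\nu$ and every measurable $\Theta\subset\Theta_s(N^\iota)$,
\begin{equation}\label{eq:postbound}
\Ep(1_\Theta\Lik_C)\le CN^{-\frac s{2s+2}+C_0\iota}+\nu(\Theta^c).
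\end{equation}
\end{theorem}

The full proof is in Appendix \ref{app:upper}. We outline it here. With $u=\F(m)$, the error satisfies $(A_\kappa+a)(u_C-u)=\rho$, where $\rho$ is to leading order
\[
\tfrac12f''(u)\big[(u-\uh)(u-z)-v\big].
\]
The term $v$ centers the product. A Gaussian Poincar\'e inequality then bounds $\rho$ in $\mathcal U_0^*$ by about $\eps\delta$. The Jacobian of $y\mapsto\B u_C$ is a product of two Hilbert--Schmidt operators, and its trace norm is about $\delta$ when $\uh$ is close to $u$. Theorem \ref{thm:prop} applies in this region. A separate estimate shows that $\Lik_C$ is negligible where $\uh$ is far from $u$, which rules out spurious posterior modes.

\subsection{Optimality and comparison with Newton corrections}

Call $\widetilde\Lik$ a \emph{linear-model likelihood} if
\[
\widetilde\Lik(m;y)=1_{\mathcal A}(m,y)\,\pi_\eps\big(y-G(\kappa,g,y)\big),
\]
where $\mathcal A$ is any measurable set and $G$ is affine in $g$ for fixed $\kappa$ and $y$. This includes \eqref{eq:secant}. It also includes every other linear PDE with source $g$ whose coefficients and remaining terms are functions of $\kappa$ and $y$. These functions may be designed with knowledge of the prior.

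\begin{theorem}[Limits of linear corrections]\label{thm:lower}
Let $f(u)=u^3$, $\B=P$ and $s\ge1$. There are $c,\Lambda_0>0$ and, for all large $N$, a prior $\nu_N$ on $\Theta_s(\Lambda_0)$ under which the following hold.
\begin{enumerate}
\item[\textup{(i)}] Every linear-model likelihood has $\Ep\ge cN^{-s/(2s+2)}$.
\item[\textup{(ii)}] If $G=Pw$, where $w$ is one Newton correction from a function $\uh:\Omega\to[0,1]$ determined by the data, then $\Ep\ge cN^{-(s-1)/(2s+2)}$.
\end{enumerate}
In addition, corrections of a fixed surrogate can fail for a fixed prior.
\begin{enumerate}
\item[\textup{(iii)}] For every $k\ge1$ and $e_0>0$ there are a two-point prior and a surrogate with error at most $e_0$ in $H^1\cap L^\infty$, both independent of $N$, such that $k$ Newton corrections give $\liminf_{N\to\infty}\Ep\ge1/2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}. The priors there fix $\kappa=1$ and vary the source. They couple one smooth mode to many localized modes that the data barely resolve. The exact log-likelihood then contains a third-order interaction of size $\delta$, which a linear model cannot reproduce. The Newton remainder also has a fixed sign, so it accumulates over the localized modes.

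In the setting of Theorem \ref{thm:lower}, the two theorems identify the optimal exponent:
\[
\inf_{\text{linear-model }\widetilde\Lik}\ \ \sup_{\nu\text{ on }\Theta_s(\Lambda_0)}\Ep(\widetilde\Lik)=N^{-\frac s{2s+2}+o(1)} .
\]
Under $\nu_N$, the constant map $m\mapsto x_2$ is a surrogate with uniform error $O(\delta)$. Parts (i) and (ii) therefore also apply to schemes that build their coefficients from the output of a surrogate known only to have a fixed accuracy in $L^\infty$.

\subsection{Discussion of computational costs}

The fields $\uh$, $z$, $v$ and $a$ do not depend on $m$. They are computed once per data set, in $O(N)$ operations. Each likelihood evaluation then solves one symmetric coercive problem of the same form as a Newton step. The online cost is therefore that of the correction in \cite{Cao}, and there is no offline cost.

For fixed data, $\Lik_C$ is an ordinary function of $m$, so standard samplers apply without change. We make no claim about their mixing times. In the example below, $\Theta$ is a norm ball for $\log\kappa$, and membership is checked without a PDE solve.

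\section{Example: the coefficient field of a reaction--diffusion problem}

The first example of \cite{Cao} is \eqref{eq:pde} with $f(u)=u^3$, $g=0$ and unknown $\kappa$.

\begin{corollary}[Asymptotic exactness for every prior]\label{cor:example}
For this model, the secant correction, with suitable $s$, $\iota$ and norm balls $\Theta$, has the following properties.
\begin{enumerate}
\item[\textup{(i)}] For every prior with $\log\kappa\in L^\infty(\Omega)$ almost surely, $\Ep\to0$ as $N\to\infty$.
\item[\textup{(ii)}] Let $\log\kappa$ be Gaussian with paths in $C^\gamma(\overline\Omega)$, where $0\le\gamma<1$. For each $\lambda<\frac{1+\gamma}{4+2\gamma}$ one can achieve $\Ep=O(N^{-\lambda})$.
\end{enumerate}
\end{corollary}

\begin{proof}
The maximum principle gives $0\le u\le1$. The state minimizes $\int\frac12\kappa|\nabla u|^2+\frac14u^4$ over $\mathcal V_u$, and comparison with $x_2$ gives $\norm u_{H^1}\le C\exp\norm{\log\kappa}_\infty$. Hence $\Theta=\{\norm{\log\kappa}_\infty\le\frac\iota2\log N\}$ lies in $\Theta_1(N^\iota)$ for large $N$. Since $\nu(\Theta^c)\to0$, part (i) follows from \eqref{eq:postbound}.

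Now let $\gamma>0$. Extend $\omega=u-x_2$ and $u^3$ to the torus $(\mathbb R/2\mathbb Z)^2$, evenly in $x_1$ and oddly in $x_2$. Extend $\kappa$ evenly in both variables. The equation $\nabla\cdot\kappa(\nabla\omega+(0,1))=u^3$ then holds on the torus for these extensions. Subtract it from its translate by a vector $t$, and test with $\omega(\cdot+t)-\omega$. This gives
\[
\norm{\nabla\omega(\cdot+t)-\nabla\omega}\le C\exp(C\norm{\log\kappa}_{C^\gamma})\,|t|^\gamma .
\]
Thus $\norm u_{H^s}\le C\exp(C\norm{\log\kappa}_{C^\gamma})$ for $1\le s<1+\gamma$. For $\gamma=0$ we already have this bound with $s=1$.

Take $\Theta=\{\norm{\log\kappa}_{C^\gamma}\le c\log N\}$, with $c$ so small that $\Theta\subset\Theta_s(N^\iota)$ for large $N$. Fernique's theorem gives $\nu(\Theta^c)\le C\exp(-c'\log^2N)$. Part (ii) follows from \eqref{eq:postbound} by taking $s$ close to $1+\gamma$ and $\iota$ small.
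\end{proof}

The prior in \cite{Cao} has as its covariance the squared inverse of a second-order elliptic operator. Its Cameron--Martin space embeds in $H^2(\Omega)$, so Kolmogorov's criterion gives paths in $C^\gamma$ for all $\gamma<1$. The posterior error is then at most $N^{-1/3+o(1)}$. Part (i) also covers priors on discontinuous coefficients, such as level set priors.

\section{Conclusion and Outlook}

For semilinear elliptic models observed throughout a square, the nonlinear PDE in the likelihood can be replaced by one linear PDE built from the data. The resulting posterior is asymptotically exact in total variation. For the cubic model, the secant correction attains the best exponent available to any linear model, while the Newton correction does not.

The results have limits. They are asymptotic, and we have not tested the method numerically. The likelihood bound \eqref{eq:likbound} is uniform in the parameter, but the posterior bound averages over data generated from the prior. The sharp rate uses dimension two, where the trace of the inverse Laplacian diverges only logarithmically. Theorem \ref{thm:general} has no restriction on the dimension or the form of the residual, but we have not verified its hypotheses for the hyperelastic example of \cite{Cao}. We leave open the optimal rates for quasilinear models, for three dimensions, and for sensors covering only part of the domain.

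\begin{thebibliography}{99}
\bibitem{Cao} L. Cao, T. O'Leary-Roseberry, P. K. Jha, J. T. Oden, O. Ghattas, Residual-based error correction for neural operator accelerated infinite-dimensional Bayesian inverse problems, J. Comput. Phys. 486 (2023) 112104; arXiv:2210.03008.
\bibitem{Jha} P. K. Jha, Residual-based error corrector operator to enhance accuracy and reliability of neural operator surrogates of nonlinear variational boundary-value problems, arXiv:2306.12047.
\bibitem{Oh} J. Oh, Y. Lee, J. Darbon, G. E. Karniadakis, Spectrally safe neural operator warm-starts for large-scale Newton solvers, arXiv:2606.21828.
\bibitem{Singh} P. K. Singh, L. Cao, E. B. Pitman, D. Faghihi, Learning inadequacy of Bayesian neural operators for PDE-constrained inference and design, arXiv:2611.19115.
\bibitem{CuiZahm} T. Cui, O. Zahm, Data-free likelihood-informed dimension reduction of Bayesian inverse problems, Inverse Problems 37 (2021) 045009.
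\bibitem{SS} F. Seizilles, M. Siebel, Posterior contraction under misspecification and heteroscedasticity in non-linear inverse problems, arXiv:2603.28177.
\bibitem{Arridge} S. R. Arridge et al., Approximation errors and model reduction with an application in optical diffusion tomography, Inverse Problems 22 (2006) 175--195.
\bibitem{SH} F. Schneider, T. Helin, Optimal approximation error approach in Bayesian inverse problems, arXiv:2610.38434.
\bibitem{AM} V. Aguirregabiria, P. Mira, Swapping the nested fixed point algorithm: a class of estimators for discrete Markov decision models, Econometrica 70 (2002) 1519--1543.
\bibitem{DB} A. Dearing, J. R. Blevins, Efficient and convergent sequential pseudo-likelihood estimation of dynamic discrete games, arXiv:1912.10488.
\bibitem{Wang} S. Wang, Global polynomial-time estimation in statistical nonlinear inverse problems via generalized stability, arXiv:2601.09007.
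\bibitem{Atchade} Y. Atchad\'e, D. Mukherjee, PDE-constrained inverse problems at the $\sqrt n$ rate via debiased physics-informed neural networks, arXiv:2609.12301.
\bibitem{Koers} G. Koers, B. Szab\'o, A. van der Vaart, Linear methods for non-linear inverse problems, arXiv:2411.19797.
\bibitem{Ramer} R. Ramer, On nonlinear transformations of Gaussian measures, J. Funct. Anal. 15 (1974) 166--187.
\bibitem{Stefanski} L. A. Stefanski, Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models, Comm. Statist. Theory Methods 18 (1989) 4335--4358.
\bibitem{Maday} Y. Maday, A. T. Patera, J. D. Penn, M. Yano, A parameterized-background data-weak approach to variational data assimilation, Int. J. Numer. Methods Eng. 102 (2015) 933--965.
\bibitem{Pisier} G. Pisier, Probabilistic methods in the geometry of Banach spaces, in: Lecture Notes in Math. 1206, Springer, 1986, 167--241.
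\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.
\bibitem{Esseen} C.-G. Esseen, On the concentration function of a sum of independent random variables, Z. Wahrsch. Verw. Gebiete 9 (1968) 290--308.
\end{thebibliography}

\appendix

\section{The full proof of Theorem \ref{thm:main}}\label{app:upper}

Constants $C,c$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $f,s,\iota,\sigma,\vartheta$. We write $X\preceq X'$ if $X\lesssim N^{C'\iota}X'$ with an \emph{absolute} constant $C'$. This absorbs logarithms and fixed powers of $\Lambda:=N^\iota$.

We assume $\iota<1/(4s+4)$, so that $h\Lambda^2\to0$ and $h'=o(\min(h,\delta))$, and we take $N$ large. Fix $m\in\Theta_s(\Lambda)$, and write $u=\F(m)$, $w=u_C$ and $y=\B u+\eps\xi$.

We use two Gaussian inequalities. If $F$ is smooth and Hilbert space valued, with $F$ and $DF$ of polynomial growth, the Maurey--Pisier inequality \cite{Pisier} gives
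\begin{equation}\label{eq:MP}
\E\norm{F(\xi)-\E F(\xi)}^{\ell}\le C_\ell\,\E\norm{DF(\xi)}_\HS^{\ell},\qquad2\le\ell<\infty .
\end{equation}
If $F$ is real valued and $L$-Lipschitz, then \cite[Theorem 5.5]{BLM}
\begin{equation}\label{eq:conc}
\E e^{F(\xi)}\le e^{\E F(\xi)+L^2/2}.
\end{equation}

\subsection{Deterministic estimates}

\emph{Smoothers.} For a polynomial $p$ of degree less than $\lceil s\rceil$ on a coarse cell, scaling gives $\norm{p-Qp}\lesssim(h'/h)\norm p$. Hence $\norm{Qp}_\infty\lesssim h^{-1}\norm{Qp}$. The kernel of $K$ is therefore $O(h^{-2})$, and it vanishes between different coarse cells. So $K$ is uniformly bounded on $L^\infty$, and
\[
v\lesssim\delta^2,\qquad d:=\operatorname{rank}K\lesssim\delta^2/\eps^2 .
\]
The operator $\B$ is uniformly bounded on $L^2$ and $L^\infty$, and it fixes $V_N$. By the Poincar\'e inequality on pixels and cells, $\norm{\omega-\B\omega}\lesssim\eps\norm{\nabla\omega}$ and
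\begin{equation}\label{eq:approx}
\norm{\omega-K\B\omega}+\norm{(I-K)\B\omega}\lesssim h\norm{\nabla\omega},\qquad\omega\in H^1(\Omega).
\end{equation}
Polynomial approximation gives $\norm{u-Ku}\le\norm{u-Qu}+\operatorname{dist}(u,W)\lesssim\Lambda(h'+h^s)$. Thus the biases $b=u-K\B u$ and $\bar b=u-Q\B u$ satisfy
\begin{equation}\label{eq:bias}
\norm b\lesssim\Lambda\delta,\qquad\norm{\bar b}\lesssim\Lambda h'\preceq\eps,\qquad\norm b_\infty+\norm{\bar b}_\infty\lesssim1 .
\end{equation}

\emph{Weak norms.} The Laplacian with form domain $\mathcal U_0$ has eigenfunctions proportional to $\cos(\pi k_1x_1)\sin(\pi k_2x_2)$. The normalized eigenfunctions $e_j$ are uniformly bounded, and the ordered eigenvalues of $-\Delta$ satisfy $\lambda_j\gtrsim j$. Let $J=(-\Delta)^{-1/2}$, so that $\norm{JF}$ is the norm dual to $\norm{\nabla\cdot}$ on $\mathcal U_0$. Let $M_F$ denote multiplication by $F$. Then
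\begin{gather}
\norm{JF}\lesssim\sqrt{\log N}\,\norm F_{L^1}+N^{-2}\norm F,\label{eq:J1}\\
\norm{JM_FP}_\HS\lesssim\sqrt{\log N}\,\norm F,\qquad\norm{\B J}_\HS\lesssim\sqrt{\log N}.\label{eq:J2}
\end{gather}
For \eqref{eq:J1}, split $\sum_j\lambda_j^{-1}\ip F{e_j}^2$ at $j=N^4$. For the first bound in \eqref{eq:J2}, split $\sum_j\lambda_j^{-1}\norm{P(Fe_j)}^2$ at $j=N$, and use $\norm{PM_F}_\HS^2=N\norm F^2$ in the tail. The second bound holds because $\B J$ has rank at most $N$ and its $j$th singular value is $O(j^{-1/2})$.

Define the seminorm $|F|_K=\norm{JM_FK}_\HS$. Since $K=PK$, we have $|F|_K\preceq\norm F$.

\emph{The slope.} The function $\alpha$ and each of its derivatives are bounded uniformly in $N$, and $\alpha\ge-C\tau^2$. Let $Z$ be standard normal, and let $\partial$ be a partial derivative of order at most two, possibly of order zero. Then, uniformly in $p$ and $t$,
\begin{equation}\label{eq:unbiased}
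\E\,(\partial\alpha)(p,t+\tau Z)=\partial f[p,t]+O(\tau^{2k})=\partial f[p,t]+O(1/N).
\end{equation}
Indeed, by Taylor's formula, averaging over $\tau Z$ acts as the series of $\exp(\frac{\tau^2}2\partial_z^2)$ up to $O(\tau^{2k})$. The definition of $\alpha$ applies the inverse series to the same order.

\emph{The linear problem.} Since $\Lambda\tau^2\to0$, every bounded function $c\ge-C\tau^2$ satisfies $\ip{(A_\kappa+c)\omega}\omega\ge\norm{\nabla\omega}^2/(2\Lambda)$ on $\mathcal U_0$. So \eqref{eq:secant} is uniquely solvable, its solution is smooth in $y$, and
\begin{equation}\label{eq:inverse}
(A_\kappa+c)^{-1}=JO_cJ\quad\text{with}\quad\norm{O_c}_{L^2\to L^2}\le2\Lambda .
\end{equation}
Put $e=u-\uh$. Subtracting \eqref{eq:pde} and \eqref{eq:secant} gives the two identities
\begin{align}
(A_\kappa+a)(w-u)&=\rho:=f(u)-f(\uh)-ae-\tfrac12vf''(\uh),\label{eq:rho}\\
(A_\kappa+f[\uh,u])(u-w)&=(a-f[\uh,u])(w-\uh)+\tfrac12vf''(\uh).\notag
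\end{align}
Since $|\rho|\lesssim|e|+v$, they imply that for all $y$,
\begin{equation}\label{eq:twosided}
\norm{\nabla(w-u)}\lesssim\Lambda(\norm e+\delta^2),\qquad\norm e\lesssim\Lambda(\norm{w-\uh}+\delta^2).
\end{equation}

\subsection{The residual is below the noise level}

Let $\hat n=a-f'(\uh)$. This function depends only on the data.

\begin{lemma}\label{lem:moments}
There is an absolute constant $C_1\ge4$ such that, with $r=N^{C_1\iota}\delta$,
\[
\Prob_m\big(\norm e>r\ \text{ or }\ |\hat n|_K>r\ \text{ or }\ \norm{J\rho}>\eps r\big)\lesssim1/N .
\]
\end{lemma}

\begin{proof}
Let $\ell=1/\iota$. By Markov's inequality, it suffices to show that $\norm e$, $|\hat n|_K$ and $\norm{J\rho}/\eps$ are $\preceq\delta$ in $L^\ell(\Prob_m)$.

\emph{Step 1: the state error.} We have $e=b-\chi$ with $\chi=\eps K\xi$. The moments of $\norm\chi$ are of order $\eps\sqrt d\lesssim\delta$, and \eqref{eq:bias} bounds $b$.

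\emph{Step 2: the slope error.} Let $n=\alpha(u,z)-f'(u)$. Since $|\hat n-n|\lesssim|e|$ pointwise, it suffices to bound $|n|_K$. By \eqref{eq:unbiased}, $|\E n|\lesssim|\bar b|+1/N$, so $|\E n|_K\preceq\delta$.

Consider the map $\xi\mapsto JM_nK$, with values in the Hilbert--Schmidt operators. It depends only on $Q\xi$. Its derivative along the normalized indicator $1_T/h'$ of a fine cell $T$ is $(\eps/h')JM_{1_T\partial_z\alpha}K$. Let $k_1,\dots,k_d$ be an orthonormal basis of the range of $K$. By \eqref{eq:J1} and $\norm{1_Tk_i}_{L^1}\le h'\norm{1_Tk_i}$, the squared Hilbert--Schmidt norm of the derivative is
\[
\frac{\eps^2}{h'^2}\sum_{T,i}\norm{J(1_Tk_i\,\partial_z\alpha)}^2\lesssim\eps^2\log N\sum_{T,i}\norm{1_Tk_i}^2=\eps^2d\log N\preceq\delta^2 .
\]
Now apply \eqref{eq:MP}.

\emph{Step 3: fluctuations of $\rho$.} At each point $x$ we have $\rho=\Psi(\uh,z)$, where
\[
\Psi(p,z)=f(u)-f(p)-\alpha(p,z)(u-p)-\tfrac12vf''(p).
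\]
At $(\uh,z)$ we have $\partial_p\Psi=\hat n+O(|e|+v)$ and $\partial_z\Psi=O(|e|)$. The derivative of $J\rho$ in $\xi$ is $\eps(JM_{\partial_p\Psi}K+JM_{\partial_z\Psi}Q)$. By \eqref{eq:J2}, its Hilbert--Schmidt norm is $\preceq\eps(|\hat n|_K+\norm e+\delta^2)$. Steps 1 and 2 and \eqref{eq:MP} give $\norm{J(\rho-\E\rho)}\preceq\eps\delta$ in $L^\ell$.

\emph{Step 4: the mean of $\rho$.} Fix $x$, and write $\uh=p_0+\chi$ with $p_0=u-b$. The derivatives of $\Psi$ are $O(1+|u-p|)$. Since $\operatorname{Var}\chi=\operatorname{Cov}(\chi,z)=v$, Gaussian integration by parts gives
\[
\E[\chi F(z)]=v\,\E F'(z),\qquad\E[\chi^2F(z)]=v\,\E F(z)+v^2\,\E F''(z).
\]
Expanding $\Psi$ to second order in $\chi$ therefore yields
\[
\E\rho=\E\big[\Psi+v\,\partial_p\partial_z\Psi+\tfrac12v\,\partial_p^2\Psi\big](p_0,z)+O(v^{3/2}).
\]
By \eqref{eq:unbiased}, at a cost of $O(1/N)$ we may replace $z$ by its mean $u-\bar b$ and $\alpha$ by the secant slope. This replaces $\Psi$ by
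\[
\Psi_0(p,z)=(u-p)(u-z)\,f[u,p,z]-\tfrac12vf''(p),
\]
where $f[u,p,z]$ is the second divided difference. At the point $(p_0,u-\bar b)$,
\[
\Psi_0=-\tfrac12vf''(u)+O(|b\bar b|+v|b|),\qquad
\partial_p\partial_z\Psi_0=\tfrac12f''(u)+O(|b|+|\bar b|),\qquad
\partial_p^2\Psi_0=O(|\bar b|+v).
\]
The two terms $\frac12vf''(u)$ cancel, and so
\[
|\E\rho|\lesssim|b\bar b|+v(|b|+|\bar b|)+v^{3/2}+1/N .
\]
By \eqref{eq:bias}, this function is bounded and its $L^1$ norm is $\preceq\eps\delta+\delta^3\lesssim\eps\delta$. Finally, \eqref{eq:J1} gives $\norm{J\,\E\rho}\preceq\eps\delta$.
\end{proof}

\subsection{Data whose smoothing is close to the state}

Define $\mathcal Y=\{y:|\hat n|_K\le r\}$, which does not depend on $m$. Let $E=\{y\in\mathcal Y:\norm e\le r\}$.

Take $y,y'\in E$, and use primes for the fields computed from $y'$. Then $\norm{\uh-\uh'}\le2r$, and \eqref{eq:twosided} gives $\norm{w'-\uh'}\preceq\delta$. Subtracting the two instances of \eqref{eq:secant} gives
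\begin{align*}
(A_\kappa+a)(w-w')&=(a-f[\uh,\uh'])(\uh-\uh')-(a-a')(w'-\uh')-\tfrac12v\big(f''(\uh)-f''(\uh')\big)\\
&=(\hat n+F_1)(\uh-\uh')+F_2\,(z-z'),
\end{align*}
where $|F_1|+|F_2|\lesssim|\uh-\uh'|+|w'-\uh'|+v$ pointwise. By \eqref{eq:inverse},
\[
\B(w-w')=(\B J)\,O_a\,\big(JM_{\hat n+F_1}K+JM_{F_2}Q\big)(y-y').
\]
The trace norm of a product is at most the product of the Hilbert--Schmidt norms of two factors. By \eqref{eq:J2} and the definition of $\mathcal Y$, the operator acting on $y-y'$ therefore has trace norm $\preceq\delta$. Differentiating \eqref{eq:secant} shows that the Jacobian of $G(y)=\B w$ has the same form, with $y'=y$. Thus both the Lipschitz constant of $G$ on $E$ and $\sup_E\norm{DG}_{\mathrm{tr}}$ are $\preceq\delta$.

Outside the event in Lemma \ref{lem:moments} we have $y\in E$, and \eqref{eq:rho} gives $\norm{\B(w-u)}\lesssim\Lambda\norm{J\rho}\preceq\eps\delta$. Theorem \ref{thm:prop}(b) therefore applies with some $\eta\preceq\delta$, which is at most $1/4$ when $\iota$ is small and $N$ is large. We obtain
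\begin{equation}\label{eq:near}
\int|1_E\Lik_C-\Lik|\dd y\preceq\delta .
\end{equation}

\subsection{Data whose smoothing is far from the state}

For $t\ge r$, consider the shell $S_t=\{y:t<\norm e\le2t\}$, and put $\omega=w-u$. On $S_t$, \eqref{eq:twosided} gives $\norm{\nabla\omega}\le C\Lambda t$ and $\norm{w-\uh}\ge ct/\Lambda$. We split the misfit $y-\B w$ into its components in the range of $K$ and in the orthogonal complement.

The first component is
\[
K(y-\B w)=(\uh-w)+b+(\omega-K\B\omega).
\]
By \eqref{eq:approx} and \eqref{eq:bias}, the last two terms have norm $O(\Lambda\delta+h\Lambda t)=o(t/\Lambda)$. Hence $\norm{K(y-\B w)}\ge ct/\Lambda$, with a smaller $c$.

Put $R=t/\eps$ and $\xi_\perp=(I-K)\xi$. The second component is $\eps(\xi_\perp-\psi)$, where $\psi$ belongs to the fixed set
\[
\mathcal T=\{(I-K)\B\omega/\eps:\ \omega\in\mathcal U_0,\ \norm{\nabla\omega}\le C\Lambda t\}.
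\]
By \eqref{eq:approx}, $\sup_{\mathcal T}\norm\psi\lesssim h\Lambda R$. By \eqref{eq:J2}, $\E\sup_{\mathcal T}\ip{\xi_\perp}\psi\lesssim\Lambda R\norm{\B J}_\HS\lesssim\Lambda R\sqrt{\log N}$. Let $\pi_\perp$ be the density of $\xi_\perp$. Then \eqref{eq:conc} gives
\[
\int\sup_{\psi\in\mathcal T}\pi_\perp(\xi_\perp-\psi)\dd\xi_\perp\le\E\exp\sup_{\psi\in\mathcal T}\ip{\xi_\perp}\psi\le\exp\big(C\Lambda R\sqrt{\log N}+Ch^2\Lambda^2R^2\big).
\]
On $S_t$, the vector $K\xi=(b-e)/\eps$ lies in a $d$-dimensional ball of radius $3R$, whose volume is at most $(6R)^d$. Therefore
\[
\int_{S_t}\Lik_C\dd y\le\exp\Big(d\log(6R)+C\Lambda R\sqrt{\log N}+Ch^2\Lambda^2R^2-\frac{cR^2}{\Lambda^2}\Big).
\]
We have $R\ge\Lambda^4\delta/\eps\gtrsim\Lambda^4\sqrt d$ and $h\Lambda^2\to0$. So the three positive terms are $o(R^2/\Lambda^2)$, uniformly in $t\ge r$. Summing over $t=2^jr$, $j\ge0$, gives
\begin{equation}\label{eq:far}
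\int_{\{\norm e>r\}}\Lik_C\dd y\lesssim1/N .
\end{equation}

Lemma \ref{lem:moments}, \eqref{eq:near} and \eqref{eq:far} prove \eqref{eq:likbound}. To obtain \eqref{eq:postbound}, apply Theorem \ref{thm:prop}(a) to $1_\Theta\Lik_C$. The parameters outside $\Theta$ contribute exactly $\nu(\Theta^c)$ to its right-hand side. \qed

\section{The full proof of Theorem \ref{thm:lower}}\label{app:lower}

Here $\kappa=1$ and $f(u)=u^3$. The scales $h$ and $\delta$ are those of \eqref{eq:scales}, and $J$ is as in Appendix \ref{app:upper}. We repeatedly use $\delta^2\lesssim\eps\asymp h\delta$.

For a bounded function $V\ge0$, let $S_V=(-\Delta+V)^{-1}$, with values in $\mathcal U_0$. This operator is self-adjoint and preserves positivity, and $\norm{\nabla S_VF}\le\norm{JF}$. Put $\varpi(x)=\sin(\pi x_2)$. For $0\le V\le3$, the comparison principle and the concavity of $\varpi$ give
\begin{equation}\label{eq:comparison}
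S_V1\le\varpi,\qquad S_V\varpi\ge\frac{\varpi}{\pi^2+3},\qquad P\varpi\ge\frac\varpi2,\qquad\text{and hence}\qquad S_VPS_V1\ge c\varpi .
\end{equation}
The Newton correction $w$ from $\uh$ solves $-\Delta w+\uh^3+3\uh^2(w-\uh)=g$. Its error is
\begin{equation}\label{eq:newtonerror}
w-u=S_{3\uh^2}\big((u-\uh)^2(u+2\uh)\big).
\end{equation}
We write $u_*=x_2$, $H=-\Delta+3u_*^2$, $S=H^{-1}$ and $\phi=S1$. The function $\phi$ is smooth and depends only on $x_2$.

\subsection{The prior}

There are $n\asymp h^{-2}$ coarse cells in $[\frac14,\frac34]^2$, so $\eps\sqrt n\asymp\delta$. In the $j$th cell, place a rescaled copy $\psi_j$ of a fixed smooth compactly supported function, normalized so that $\int\psi_j=0$ and $\norm{\psi_j}=1$. For $t\in\{0,1\}$ and $\beta\in\{-1,0,1\}^n$, define
\[
\theta=\eps\sum_j\beta_j\psi_j,\qquad g=u_*^3+H\theta+\eps t .
\]
Under $\nu_N$, the pair $(t,\beta)$ is uniformly distributed. Scaling and the Poincar\'e inequality on cells give
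\[
\norm\theta_\infty\lesssim\delta,\qquad\norm\theta_{H^s}\lesssim1,\qquad\norm{J\theta}+\norm{JP\theta}\lesssim\eps .
\]
Multiplication by $u_*\phi$ is bounded on $\mathcal U_0$, so also $\norm{J(u_*\phi\theta)}\lesssim\eps$.

The state is $u_t=u_*+\theta+\varrho_t$, where
\[
H\varrho_t=\eps t-\Gamma(\theta+\varrho_t),\qquad\Gamma(\omega)=3u_*\omega^2+\omega^3 .
\]
A contraction argument in $L^\infty$ and \eqref{eq:comparison} give $|\varrho_t|\lesssim\eps\varpi$ and
\[
\norm{\varrho_0}_\infty+\norm{H\varrho_0}_\infty+\norm{\nabla\varrho_0}\lesssim\delta^2 .
\]
Thus $0\le u_t\le1$ for large $N$. Even reflection in $x_1$ turns the equation into a smooth Dirichlet problem on a cylinder. Elliptic regularity and the product estimate in $H^s\cap L^\infty$ then give $\norm{\varrho_t}_{H^s}\lesssim\eps+\delta\norm{\theta+\varrho_t}_{H^s}$. Hence $\nu_N$ is supported in $\Theta_s(\Lambda_0)$ for a fixed $\Lambda_0$.

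Let $\phi_\beta=(u_1-u_0)/\eps$. Then $\phi_\beta=S_V1$, where, uniformly on $\Omega$,
\[
V=u_0^2+u_0u_1+u_1^2=3u_0^2+O(\eps)=3u_*^2+6u_*\theta+O(\eps).
\]
From $H(\phi_\beta-\phi)=(3u_*^2-V)\phi_\beta$ we first get $\norm{\phi_\beta-\phi}_\infty\lesssim\delta$, and then
\begin{equation}\label{eq:phi}
H(\phi_\beta-\phi)=-6u_*\phi\theta+O(\eps)\ \text{ in }L^\infty,\qquad\norm{\phi_\beta-\phi}\lesssim\eps .
\end{equation}

\subsection{The exact posterior}

Put $X=(y-Pu_*)/\eps$ and $X_\beta=(y-Pu_0)/\eps=X-P(\theta+\varrho_0)/\eps$. The operator $S$ is Hilbert--Schmidt. Under \eqref{eq:data}, the bounds above therefore give $\E\norm{SX}^2\lesssim1$ and $\E\sum_j\ip X{\psi_j}^2\lesssim n$. By Markov's inequality, with probability at least $1/2$ the data satisfy
\[
\norm{SX}\le C,\qquad|\ip X{\psi_j}|\le C\ \text{ for at least $n/2$ indices }j .
\]
Fix such a $y$, and call these indices \emph{good}. It suffices to bound $T=d_{\mathrm{TV}}(\nu^y,\tilde\nu^y)$ from below. Note that $\norm{SX_\beta}\lesssim1$ for all $\beta$.

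We have $\ip{X-P\theta/\eps}{\varrho_0}=\ip{S(X-P\theta/\eps)}{H\varrho_0}=O(\eps)$. Hence, up to an additive constant,
\[
\log\Lik(0,\beta)=\sum_j\Big(\beta_j\ip X{\psi_j}-\tfrac12\beta_j^2\norm{P\psi_j}^2\Big)+O(1).
\]
The increment in $t$ is
\begin{equation}\label{eq:D}
D(\beta):=\log\frac{\Lik(1,\beta)}{\Lik(0,\beta)}=\ip{X_\beta}{\phi_\beta}-\tfrac12\norm{P\phi_\beta}^2 .
\end{equation}
It is $O(1)$, because $\ip{X_\beta}{\phi_\beta}=\ip{SX_\beta}{H\phi_\beta}$. It follows that $\nu^y(t,\beta)\ge c\,\mu(\beta)$ for a product probability measure $\mu$. Under $\mu$, each good coordinate takes each of its three values with probability at least $c$.

Define $\widetilde D(\beta)$ as in \eqref{eq:D}, using $\pi_\eps(y-G)$ in place of $\Lik$. The density $q=\mathrm d\tilde\nu^y/\mathrm d\nu^y$ satisfies
\[
\E_\mu\big(|q(0,\beta)-1|+|q(1,\beta)-1|\big)\le CT .
\]
Whenever both values of $q$ are positive, $\widetilde D-D=\log q(1,\beta)-\log q(0,\beta)$. If $T$ exceeds a small constant, parts (i) and (ii) hold for this $y$. Otherwise, Markov's inequality gives
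\begin{equation}\label{eq:test}
\mu\big(|D-\widetilde D|\le CT\big)\ge\tfrac12 .
\end{equation}

\subsection{Proof of part (i)}

Write $\equiv$ for equality up to an affine function of $\beta$ and an error that is uniformly $O(\eps)$. By \eqref{eq:phi}, $\norm{P\phi_\beta}^2\equiv0$ and
\[
\ip{X_\beta}{\phi_\beta-\phi}\equiv-6\ip{SX_\beta}{u_*\phi\theta}\equiv\frac6\eps\ip{SP(\theta+\varrho_0)}{u_*\phi\theta}\equiv0 .
\]
The last step uses $\norm{JP(\theta+\varrho_0)}\,\norm{J(u_*\phi\theta)}\lesssim\eps^2$. With $\omega_*=SP\phi$, we obtain
\[
D(\beta)\equiv\ip{X_\beta}\phi\equiv-\frac1\eps\ip{\varrho_0}{P\phi}=\frac1\eps\ip{\Gamma(\theta+\varrho_0)}{\omega_*}.
\]
Now $\Gamma(\theta+\varrho_0)=3u_*\theta^2+\theta^3+6u_*\theta\varrho_0+O(\delta^4)$. The term $\theta^3$ is linear in $\beta$, because the $\psi_j$ have disjoint supports and $\beta_j^3=\beta_j$. Since $\omega_*$ is bounded in $H^1\cap L^\infty$, we have $|\ip\theta{u_*\varrho_0\omega_*}|\lesssim\norm{J\theta}\,\delta^2\lesssim\eps^2$. Therefore
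\[
D(\beta)\equiv\eps\sum_jc_j\beta_j^2,\qquad c_j=3\ip{u_*\psi_j^2}{\omega_*}\ge c,
\]
where the lower bound follows from \eqref{eq:comparison}.

For a linear model, $G$ is affine in $(t,\beta)$, so $\widetilde D$ is affine in $\beta$. Hence there are numbers $a_0,\dots,a_n$ with
\[
D-\widetilde D=a_0+\sum_j\big(a_j\beta_j+\eps c_j\beta_j^2\big)+O(\eps).
\]
The summands are independent under $\mu$. Each good summand takes the values $0$ and $|a_j|+\eps c_j\ge c\eps$, each with probability at least $c$.

We use the Kolmogorov--Rogozin inequality \cite{Esseen}. Suppose that, in a sum of independent variables, $n'$ of the terms give mass at most $1-c$ to every interval of length $l$. Then the sum gives mass at most $CL/(l\sqrt{cn'})$ to every interval of length $L\ge l$. Together with \eqref{eq:test}, this yields
\[
\frac12\lesssim\frac{T+\eps}{\eps\sqrt n}.
\]
Since $\eps\sqrt n\asymp\delta$ and $\eps=o(\delta)$, we conclude that $T\gtrsim\delta$. \qed

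\subsection{Proof of part (ii)}

Let $w_t$ be the Newton correction from $\uh$, and put $\widehat S=S_{3\uh^2}$ and $\hat\phi=\widehat S1$. Then $w_1-w_0=\eps\hat\phi$, so
\[
D-\widetilde D=\frac1\eps\ip{w_0-u_0}{P\hat\phi}+\ip{X_\beta}{\phi_\beta-\hat\phi}+\tfrac12\big(\norm{P\hat\phi}^2-\norm{P\phi_\beta}^2\big).
\]
Let $I=\int(u_0-\uh)^2(u_0+\uh)\,\varpi$. By \eqref{eq:newtonerror} and \eqref{eq:comparison}, the first term is at least $cI/\eps$.

Next, $\phi_\beta-\hat\phi=\widehat S\big((3\uh^2-V)\phi_\beta\big)$, where $V=3u_0^2+O(\eps)$ and $0\le\phi_\beta\le\varpi$. Hence $\norm{H(\phi_\beta-\hat\phi)}\lesssim\sqrt I+\eps$. Since $\norm{SX_\beta}\lesssim1$, this bounds the other two terms. By Young's inequality,
\[
D-\widetilde D\ge cI/\eps-C\eps .
\]

On $[\frac14,\frac34]^2$, the weight $(u_0+\uh)\varpi$ is bounded below. Put $\hat\beta_j=\ip{\uh-u_*}{\psi_j}/\eps$, which does not depend on $\beta$. Bessel's inequality and $\norm{\varrho_0}\lesssim\eps$ give
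\[
I\ge c\eps^2\sum_j(\beta_j-\hat\beta_j)^2-C\eps^2 .
\]
For good $j$, the events $|\beta_j-\hat\beta_j|\ge1$ are independent under $\mu$ and have probability at least $c$. So $D-\widetilde D\ge c\eps n$ with $\mu$-probability greater than $1/2$ when $N$ is large. Comparing with \eqref{eq:test} gives $T\gtrsim\eps n\asymp N^{-(s-1)/(2s+2)}$. \qed

\subsection{Proof of part (iii)}

Take the constant surrogate $\tilde u=u_*+\lambda\varpi$, with $\lambda>0$ small. For a source $g$, let $u(g)$ be the state and $w(g)$ the $k$th Newton iterate from $\tilde u$. Suppose $u(g)\ge0$ and $u(g)\ne\tilde u$. By \eqref{eq:newtonerror} and induction, every iterate is then at least $u(g)$ and different from it.

Let $g_0=u_*^3$. Then $u(g_0)=u_*$, and $w(g_0)-u_*$ is nonnegative, nonzero and $O(\lambda^2)$ in $H^1\cap L^\infty$. Define $g_1$ by $u(g_1)=w(g_0)$. For small $\lambda$, the surrogate has error at most $e_0$ at both sources, and $u(g_1)\ne\tilde u$. Hence
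\[
u(g_0)\ne u(g_1),\qquad w(g_0)=u(g_1)\ne w(g_1).
\]
Give each source prior probability $1/2$, and suppose the data are generated by $g_1$. As $N\to\infty$, the exact posterior concentrates on $g_1$ in probability, while the corrected posterior concentrates on $g_0$. Therefore $\liminf_{N\to\infty}\Ep\ge1/2$. \qed

\end{document}
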